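# PROBABILISTIC ANALYSIS OF CLUSTERS OF BOUNDED DIAMETER

Claude

*Autonomous unpublished manuscript*

For a fixed norm on $R^m$, $m\ge2$, we study the probability that $n$ uniform random points have diameter at most a given small number. After the obvious volume factor is removed, the logarithm of this probability, divided by $n^{(m-1)/(m+1)}$, converges. The limit is a positive dimensional constant times the normalised affine surface area of the unit ball. In the plane we determine the constant exactly, in terms of the ground state of a quartic oscillator. For polyhedral norms the limit is zero, and we find the exact polynomial order of growth.

## 1. Introduction

Let $X$ consist of $n$ independent uniform points of a convex body $D\subseteq R^m$ of volume $V$, where $m\ge2$. Fix a norm $\|\ \|$ with unit ball $K$, and write $|S|$ for the volume of a set $S$. We ask for the probability that $X$ forms a single cluster of diameter at most $2\rho$. Put $v=|K|\rho^m/V$ and

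$$R_n=|K|^{1-n}\,\bigl|\{(x_2,\dots,x_n):\operatorname{diam}\{0,x_2,\dots,x_n\}\le2\}\bigr|.$$

Conditioning on the first point gives

$$(V_\rho/V)\,R_nv^{n-1}\le \operatorname{Prob}(\operatorname{diam}X\le2\rho)\le R_nv^{n-1},$$

where $V_\rho=|\{x:x+2\rho K\subseteq D\}|$ tends to $V$ as $\rho\to0$. So the question concerns $R_n$, and we divide it into three.

**Problem 1.** Find the rate of growth of $\log R_n$ for a general norm.

**Problem 2.** Evaluate the resulting constant when $m=2$.

**Problem 3.** Find the order of $R_n$ when $K$ is a polytope.

The question comes from Frieze's analysis [6] of partitions of random points into clusters of small diameter. For the maximum norm, a set of diameter 2 fits in a unit ball and $R_n=n^m$. For the Euclidean norm, Frieze bounds the probability of fitting in a ball of radius $\rho$ by $C^{\sqrt n}v^{n-1}$. He then passes from radius to diameter by Jung's inequality, which loses a factor exponential in $n$.

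The isodiametric inequality and a discretisation give $\log R_n=o(n)$. This kind of argument lies behind the laws of large numbers for the clique number of a random geometric graph [9, 11]. For the Euclidean norm, $R_n$ is also the normalised Mayer integral of the complete graph for hard spheres, which Clisby and McCoy [4] estimated numerically, up to $n=15$ in the plane. Limit laws for the diameter of a sample, such as [8], concern a bounded expected number of long pairs and do not reach the tail needed here. We know of no earlier determination of the order of $\log R_n$ for the Euclidean norm.

Let $\beta=(m-1)/(m+1)$. Let $\operatorname{as}(K)=\int_{\partial K}\kappa^{1/(m+1)}$ be the affine surface area, where $\kappa$ is the generalised Gauss curvature [12]. Theorem 2.1 gives a constant $0<\sigma_m<\infty$ such that, for every norm,

$$\lim_{n\to\infty}n^{-\beta}\log R_n=\frac{\sigma_m\operatorname{as}(K)}{2|K|^{\beta}}.$$

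By the affine isoperimetric inequality [12], the limit is largest precisely for ellipsoids. For the Euclidean norm it also follows that a bound of the form $C^{\sqrt n}v^{n-1}$ holds for the diameter when $m\le3$ and fails when $m\ge4$.

Theorem 3.1 shows that $\sigma_2$ is the unique $\theta>0$ for which the operator

$$-\frac{d^2}{dz^2}+(z^2+\theta)^2-6z \tag{1.1}$$

on $L^2(R)$ has lowest eigenvalue 0. In the Euclidean plane, therefore,

$$R_n=\exp\bigl((\theta\pi^{2/3}+o(1))\,n^{1/3}\bigr).$$

A Rayleigh–Ritz calculation, not used in the proofs, gives $\theta\approx0.895$ and $\theta\pi^{2/3}\approx1.92$. We do not evaluate $\sigma_m$ for $m\ge3$. Theorem 4.1 shows that $R_n$ has order $n^{(m+k)/2}$ when $K$ is a polytope with $2k$ facets.

Affine surface area is familiar from the theory of random polytopes; see Schütt [13] and Bárány [1]. From that theory we borrow the parabolic rescaling of the boundary [3] and the idea of following a planar convex hull vertex by vertex [7]. The local model that arises here is an exclusion between two species of points, of the type introduced by Widom and Rowlinson [14].

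## 2. Analysis of problem 1

We first confine the points to a slightly enlarged ball. The constraints then act only between thin layers at opposite sides of this ball, and can be analysed locally.

**Notation.** Both $R_n$ and $\operatorname{as}(K)/|K|^\beta$ are unchanged by scaling, so from now on $|K|=1$. Thus $R_n$ is the volume of the set of $(x_1,\dots,x_n)$ of diameter at most 2 with $x_1\in K$. Let $d=m-1$ and $K_\eta=(1+\eta)K$. Let $J_n(\eta)$ be the volume of the set of $n$-tuples in $K_\eta$ of diameter at most 2. The letters $c,C$ denote positive constants, which may depend on $K$ and change from line to line.

**Lemma 2.1.** *For $0<\eta\le1$,*

$$2^{-m}J_n(\eta)\le R_n\le \exp(C\eta^{-d/2})\,J_n(\eta).$$

**Proof.** Integrating over $x_1\in K_\eta$ gives the first inequality.

Bronshtein's theorem [2] says that the compact convex subsets of a fixed ball have an $\eta$-net in the Hausdorff metric with at most $\exp(C\eta^{-d/2})$ members. After changing $C$, the compact convex subsets of $3K$ of diameter at most 2 have such a net consisting of sets of the same kind. Every tuple counted by $R_n$ lies in $P=N+\eta K$ for some member $N$ of this net. Since $N-N\subseteq2K$, we have $\frac12(P-P)\subseteq K_\eta$.

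The tuples in $P$ of diameter at most 2 form a convex set $S\subseteq R^{mn}$. Every member of $\frac12(S-S)$ is a tuple in $K_\eta$ of diameter at most 2. By the Brunn–Minkowski inequality, $|S|\le|\frac12(S-S)|\le J_n(\eta)$. Now sum over the net. □

**Notation.** Let $M$ be a positive semidefinite $d\times d$ matrix, and put $Q_M(w)=w^TMw/4$. For $H>0$ and a bounded Borel set $\Omega\subseteq R^d$, let $A,B$ be independent Poisson processes of intensity 1 on $\Omega\times(-\infty,H]$. The last coordinate of a point is its *height*. Call $A,B$ *compatible* if

$$a+b\le Q_M(u-v)\qquad\text{for all }(u,a)\in A,\ (v,b)\in B.$$

Points of height at most $-H$ play no part in this condition. Define

$$F(M,H,\Omega)=2H|\Omega|+\log\operatorname{Prob}(A,B\text{ are compatible}).$$

For $L>4$, the *core* of $[0,L]^d$ is $[\sqrt L,L-\sqrt L]^d$. Define $G(M,H,L)$ like $F(M,H,[0,L]^d)$, but require in addition that all points of positive height lie over the core.

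**Lemma 2.2.** (i) *There is a function $f(M,H)\in[0,2H]$, nondecreasing in $M$ and $H$, such that $F(M,H,L\Omega)/|L\Omega|\to f(M,H)$ as $L\to\infty$ for every parallelepiped $\Omega$. Also $G(M,H,L)/L^d\to f(M,H)$.*

(ii) *The number $\sigma_m=\sup_Hf(I,H)$ lies in $(0,\infty]$. For positive definite $M$,*

$$\sup_Hf(M,H)=\sigma_m(\det M)^{1/(m+1)}.$$

**Proof.** (i) With probability $e^{-2H|\Omega|}$ there is no point of positive height, so $0\le F\le2H|\Omega|$. Monotonicity in $M$ is clear. Monotonicity in $H$ follows by requiring the added layer to be empty.

By independence, $F$ is subadditive over disjoint sets. It is also translation invariant. Let $f$ be the infimum of $F/|\Omega|$ over parallelepipeds. Translates of any one parallelepiped tile $L\Omega$ up to a remainder of volume $O(L^{d-1})$, and this proves the first limit.

Let $\Omega'$ be the core. Requiring that there be no point of height greater than $-H$ over the rest of the cube, we obtain

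$$F(M,H,\Omega')-2H(L^d-|\Omega'|)\le G(M,H,L)\le F(M,H,[0,L]^d).$$

This proves the second limit.

(ii) We have $G>0$. Indeed the event defining $G$ occurs when there is no point of positive height. It also occurs when $A$ has exactly one such point, lying over the core, and $B$ has no point above $-H$.

Take $M=I$ and $L\ge8H$, and divide a large cube into cubes of side $L$. A point over one core is compatible with every point over another cube. So if the event defining $G$ occurs in each small cube, then $A,B$ are compatible. Hence $f(I,H)\ge G(I,H,L)/L^d>0$.

Finally, let $s=(\det M)^{-1/(m+1)}$. The map $(u,a)\mapsto(s^{1/2}M^{1/2}u,\,sa)$ preserves volume, multiplies the volume of the base by $1/s$, and turns compatibility for $M$ into compatibility for $I$. Thus $f(M,H)=s^{-1}f(I,sH)$. □

**Notation.** Choose the vertical axis so that the normal to $\partial K$ is horizontal only on a set of surface measure zero. By Fubini's theorem almost every direction will do. Let $U\subseteq R^d$ be the interior of the projection of $K$. Over $U$, the body $K$ is given by $-g(-u)\le z\le g(u)$ with $g$ concave, and these two graphs cover $\partial K$ up to a null set.

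By Alexandrov's theorem [12], $g$ has a second order Taylor expansion at almost every $u$. At such a point let $-M(u)$ be its Hessian, and put $h(u)=g(u)-u\cdot\nabla g(u)>0$. The divergence theorem and the formula for the curvature of a graph give

$$2\int_Uh=m,\qquad 2\int_U(\det M)^{1/(m+1)}=\operatorname{as}(K). \tag{2.1}$$

**Lemma 2.3.** *Fix $H>0$. Let $\lambda\to\infty$, and put $\varepsilon=\lambda^{-1/(m+1)}$ and $\eta=H\varepsilon^2$. Let $\Pi$ be a Poisson process of intensity $\lambda$ on $K_\eta$, and let*

$$\Phi=\lambda|K_\eta\setminus K|+\log\operatorname{Prob}(\operatorname{diam}\Pi\le2).$$

*Then*

$$\int_{\det M>0}f(M,Hh)\,du\le\liminf\varepsilon^d\Phi\le\limsup\varepsilon^d\Phi\le\int_Uf(M,Hh)\,du .$$

**Proof.** Let $K^+$ be the set of $(u,z)\in K_\eta$ with $u\in U$ and $2z>g(u)-g(-u)$. It is disjoint from $-K^+$, so $A=\Pi\cap K^+$ and $B=(-\Pi)\cap K^+$ are independent. Give $(u,z)\in K^+$ the height $z-g(u)$, and put

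$$\Delta(u,v)=2g\bigl(\tfrac12(u+v)\bigr)-g(u)-g(v).$$

Suppose $x,y\in K^+$ lie over $u,v$ and have heights $a,b$. Their midpoint lies at signed vertical distance

$$\tfrac12\bigl(a+b-\Delta(u,v)\bigr) \tag{2.2}$$

above the graph of $g$. Hence $\operatorname{diam}\Pi\le2$ implies $a+b\le\Delta(u,v)$ for all pairs in $A\times B$.

Fix $L>4$. A *cell* is a cube of the grid of side $L\varepsilon$ which is contained in $U$. Its core is defined by scaling. For a cell $S$, let $E_S$ be the event that $a+b\le\Delta(u,v)$ for all pairs in $A\times B$ over $S$. Let $E'_S$ be the event that, in addition, all points of positive height over $S$ lie over its core.

Let $u_0$ be a point of second order differentiability, and write $M=M(u_0)$ and $h=h(u_0)$. For small $\varepsilon$ there is a cell $S$ containing $u_0$. Taylor's expansion gives, uniformly for $u,v\in S$,

$$\Delta(u,v)=Q_M(u-v)+o(\varepsilon^2),\qquad (1\pm\eta)\,g\Bigl(\frac u{1\pm\eta}\Bigr)-g(u)=\pm Hh\varepsilon^2+o(\varepsilon^2). \tag{2.3}$$

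Divide horizontal distances by $\varepsilon$ and heights by $\varepsilon^2$. Since $\lambda\varepsilon^{d+2}=1$, the processes over $S$ become processes of intensity 1 over $[0,L]^d$. Their ceiling tends uniformly to $Hh$ and their floor to $-\infty$. In the limiting model, almost surely only finitely many points matter and no pair satisfies its constraint with equality. Therefore

$$\begin{aligned}\log\operatorname{Prob}(E_S)&\to F(M,Hh,[0,L]^d)-2HhL^d,\\ \log\operatorname{Prob}(E'_S)&\to G(M,Hh,L)-2HhL^d.\end{aligned} \tag{2.4}$$

*Upper bound.* By independence,

$$-\log\operatorname{Prob}(\operatorname{diam}\Pi\le2)\ge\sum_S-\log\operatorname{Prob}(E_S).$$

The sum is $(L\varepsilon)^{-d}$ times the integral of a nonnegative step function on $U$. Apply Fatou's lemma and (2.4). Since $\varepsilon^d\lambda|K_\eta\setminus K|\to mH=2H\int h$, we get

$$\limsup\varepsilon^d\Phi\le\int_UL^{-d}F(M,Hh,[0,L]^d)\,du.$$

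The integrand lies between 0 and $2Hh$, so we may let $L\to\infty$.

*Lower bound.* Call a cell $S$ *safe* if it has the following property. Whenever $x\in K^+$ has positive height and lies over the core of $S$, and $y\in K_\eta$ satisfies $\|x+y\|>2$, the point $y$ belongs to $K^+$, lies over $S$, and has $a+b>\Delta(u,v)$.

We claim that the cell containing $u_0$ is safe for small $\varepsilon$ provided

$$Q_M(w)>4Hh\quad\text{whenever }|w|\ge\sqrt L. \tag{2.5}$$

Take $x,y$ as above. The norm is at most $1+\eta$ at the ends of the segment $[x,y]$ and exceeds 1 at its midpoint. By convexity it lies between $1-\eta$ and $1+\eta$ on the whole segment. Over $S$ this shell has two components. By (2.3), the upper one consists of points of $K^+$ whose heights have absolute value at most $(Hh+o(1))\varepsilon^2$.

Follow the segment from $x$ until it reaches either $y$ or a point over $\partial S$, and let the stopping point lie over $u'$. This part of the segment stays in the upper component. Applying (2.2) to its ends gives $\Delta(u,u')\le(4Hh+o(1))\varepsilon^2$. By (2.3) and (2.5), $|u-u'|<\varepsilon\sqrt L$, so the stopping point is $y$. The midpoint of $[x,y]$ is then in the upper component and outside $K$, so (2.2) is positive. This proves the claim.

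Now suppose that $E'_S$ occurs for every safe cell. Suppose also that $\Pi$ has no points outside $K$ other than those corresponding to points of $A$ or $B$ over safe cells. Of two points at distance more than 2, at least one is outside $K$. The definition of safety therefore shows that $\operatorname{diam}\Pi\le2$. By independence,

$$\Phi\ge\sum_{S\text{ safe}}\bigl(\mu_S+\log\operatorname{Prob}(E'_S)\bigr),$$

where $\mu_S$ is the expected total number of points of $A$ and $B$ of positive height over $S$.

Each term is nonnegative, since $E'_S$ occurs when there are no such points. By (2.3) and (2.4), the term for the cell containing $u_0$ tends to $G(M,Hh,L)$. Fatou's lemma shows that $\liminf\varepsilon^d\Phi$ is at least the integral of $L^{-d}G(M,Hh,L)$ over the set where (2.5) holds. If $\det M>0$, then (2.5) holds for all large $L$. Let $L\to\infty$ and use Fatou's lemma again. □

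**Theorem 2.1.** *Let $m\ge2$. Then $0<\sigma_m<\infty$, and for every norm on $R^m$*

$$\lim_{n\to\infty}n^{-\beta}\log R_n=\frac{\sigma_m\operatorname{as}(K)}{2|K|^\beta}.$$

**Proof.** Let $p_n=(1+\eta)^{-mn}J_n(\eta)$, the probability that $n$ uniform points of $K_\eta$ have diameter at most 2. It is nonincreasing in $n$. If $N$ is the number of points of $\Pi$, then

$$\operatorname{Prob}(N\le n)\,p_n\le\operatorname{Prob}(\operatorname{diam}\Pi\le2)\le p_n+\operatorname{Prob}(N<n).$$

Use the first inequality with $\lambda=n(1-1/\log n)$, for which $\operatorname{Prob}(N\le n)\to1$. Use the second with $\lambda=n(1+1/\log n)$. In that case $\operatorname{Prob}(N<n)\le\exp(-cn/\log^2n)$, which is negligible beside $p_n\ge(1+\eta)^{-mn}=\exp(-O(n^\beta))$.

In both cases $\varepsilon^{-d}\sim n^\beta$ and $mn\log(1+\eta)=\lambda|K_\eta\setminus K|+o(n^\beta)$. Lemmas 2.1 and 2.3 now give, for every $H$,

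$$\int_{\det M>0}f(M,Hh)\le\liminf\frac{\log R_n}{n^\beta}\le\limsup\frac{\log R_n}{n^\beta}\le\int_Uf(M,Hh)+CH^{-d/2}, \tag{2.6}$$

where $C$ does not depend on $H$.

The right side is finite for $H=1$. Taking $K$ to be a Euclidean ball and letting $H\to\infty$ on the left, we see that $\sigma_m<\infty$. For singular $M$ it follows that $f(M,H)=0$, because $f(M,H)\le\sigma_m\det(M+\delta I)^{1/(m+1)}$ for all $\delta>0$.

Now let $H\to\infty$ in (2.6). By monotone convergence, Lemma 2.2 and (2.1), both ends tend to $\frac12\sigma_m\operatorname{as}(K)$. □

## 3. Analysis of problem 2

We now take $d=1$ and $M=2$, so that compatibility means $a+b\le(u-v)^2/2$. Put

$$\sigma=\sup_Hf(2,H)=2^{1/3}\sigma_2.$$

We pin the model at the ends of an interval, express the result through an integral operator, and exhibit a positive fixed function of that operator.

**Notation.** Let $\Omega=[0,L]$, $|t|<L^2/2$ and $H\ge L^2/2$. Add the *pins* $(0,0),(L,t)$ to $A$ and the pins $(0,0),(L,-t)$ to $B$. Let $Z(L,t)$ be $e^{2HL}$ times the probability that the enlarged sets are compatible. Compatibility with $(0,0)$ forces all heights to be at most $L^2/2$, so $Z$ does not depend on $H$. Let $Y(L)=\int Z(L,t)\,dt$.

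**Lemma 3.1.** *$Y(L)\le L^2e^{\sigma L}$, and $L^{-1}\log Y(L)\to\sigma$ as $L\to\infty$.*

**Proof.** Put $t_i=0$ for even $i$ and $t_i=t$ for odd $i$. Over $[0,NL]$, give $A$ the pins $(iL,t_i)$ and $B$ the pins $(iL,-t_i)$. By reflection symmetry, each of the $N$ blocks is compatible, pins included, with probability $e^{-2HL}Z(L,t)$. These events are independent.

Suppose they all occur. Let $(u,a)\in A$ and $(v,b)\in B$ lie in different blocks, say with $u<v$, and let $iL,\dots,jL$ be the division points between them. Add the inequalities

$$a-t_i\le\tfrac12(iL-u)^2,\qquad t_l-t_{l+1}\le\tfrac12L^2\quad(i\le l<j),\qquad t_j+b\le\tfrac12(v-jL)^2.$$

This gives $a+b\le\frac12(v-u)^2$. The case $u>v$ is symmetric. Hence $F(2,H,[0,NL])\ge N\log Z(L,t)$, and so $Z(L,t)\le e^{\sigma L}$.

For the lower bound fix $H'\ge1$, let $w=2\sqrt{H'}$, and take $|t|\le1$ and $L$ large. Require that there be no point above $H'$, that there be no point above $-H'$ over the two end intervals of length $w$, and that the points over $[w,L-w]$ be compatible. The enlarged sets are then compatible. Therefore

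$$\log Z(L,t)\ge F(2,H',[w,L-w])-4H'w.$$

Integrate over $t$, and let $L$ and then $H'$ tend to infinity. □

**Notation.** For $E\ge0$ let $W(x)=x^3/6+Ex$. For nonnegative functions $g$ put

$$\tau(y,x)=(x-y)_+\,e^{W(y)-W(x)},\qquad (T_Eg)(\xi)=\int_{-\infty}^{\xi}\int_{-\infty}^\infty\tau(y,x)g(x)\,dx\,dy.$$

Let $g_0$ be the indicator function of $(0,\infty)$.

**Lemma 3.2.** *For $E\ge0$,*

$$\int_0^\infty Y(L)e^{-EL}\,dL=\sum_{j\ge1}(T_E^jg_0)(0). \tag{3.1}$$

**Proof.** Replace the heights by $\alpha=u^2/2-a$ and $\alpha'=v^2/2-b$. This preserves area, and compatibility becomes $\alpha+\alpha'\ge uv$.

Let $\Gamma$ be the convex function on $[0,L]$ whose graph is the lower convex hull of $A$ and its pins in these coordinates. Let its vertices be $(u_i,\alpha_i)$, where $0=u_0<\dots<u_{j+1}=L$, and let $v_i$ be its slope on $[u_i,u_{i+1}]$. Apart from a null event, compatibility with the two pins of $B$ says that

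$$0<v_0<\dots<v_j<L. \tag{3.2}$$

Compatibility with the other points of $B$ says that they satisfy $\alpha'\ge\Gamma^*(v)$, where $\Gamma^*(v)=\max_{0\le u\le L}(uv-\Gamma(u))$.

Put $\psi(u)=u^2/2-\Gamma(u)$ and $\varphi(v)=v^2/2-\Gamma^*(v)$. Both are at most $H$. Given the vertices, we need $A$ to have no point of height above $\psi$ and $B$ to have none above $\varphi$. The Mecke formula for Poisson processes gives

$$Z(L,t)=\sum_{j\ge0}\int\exp\Bigl(\int_0^L\psi+\int_0^L\varphi\Bigr)\prod_{i=1}^jdu_i\,d\alpha_i, \tag{3.3}$$

where the integral is over ordered vertices satisfying (3.2).

To compute the exponent, consider the increasing staircase from $(0,0)$ to $(L,L)$ in the $(u,v)$ plane with horizontal steps $[u_i,u_{i+1}]\times\{v_i\}$. Along it, $\Gamma(u)+\Gamma^*(v)=uv$ and $d\Gamma^*=u\,dv$. Writing $x=u-v$, we have $\psi+\varphi=x^2/2$ and $d\varphi=-x\,dv$. Since $x$ vanishes at both ends, $\int x^2\,du=\int x^2\,dv$. Integration by parts gives

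$$\int\psi\,du+\int\varphi\,dv=\tfrac12\int x^2du-\int\varphi\,dx=\tfrac12\int x^2du-\int x^2dv=-\tfrac12\int x^2du.$$

On the $i$th horizontal step, $x$ increases from $y_i=u_i-v_i$ to $x_i=u_{i+1}-v_i$. So the exponent in (3.3), minus $EL$, equals $\sum_{i=0}^j(W(y_i)-W(x_i))$.

Now integrate over $L$ and $t$. We have $dL\,dt=du_{j+1}\,d\alpha_{j+1}$, and the condition $|t|<L^2/2$ follows from (3.2). Triangular changes of variable give

$$\prod_{i=0}^jdu_{i+1}\,d\alpha_{i+1}=\prod_{i=0}^j(u_{i+1}-u_i)\,du_{i+1}\,dv_i=\prod_{i=0}^j(x_i-y_i)\,dx_i\,dy_i.$$

The range of integration becomes $y_0<0$, $y_i<x_i$, $y_{i+1}<x_i$ and $x_j>0$. Thus the $j$th term of (3.3) contributes $(T_E^{j+1}g_0)(0)$. □

The lowest eigenvalue of (1.1) is continuous and strictly increasing for $\theta\ge0$, and tends to infinity with $\theta$. Take a test function whose square is the normal density with mean $3/4$ and variance $1/5$. It shows that the eigenvalue is less than $\theta^2+1.525\,\theta-2.138$. So the eigenvalue vanishes for exactly one positive $\theta$, which exceeds $0.88$. From now on $\theta$ denotes this value, and $E_*=2^{1/3}\theta$.

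The equation $T_Eq=q$ leads to a differential equation of third order. In terms of $e^{-W}q$ its undifferentiated term cancels, because $W'''=1$. This is the source of the next lemma.

**Lemma 3.3.** *Let $E=E_*$. There is a bounded, positive, increasing function $q$ with $q(-\infty)=0$ such that*

$$q'(y)=\int\tau(y,x)q(x)\,dx, \tag{3.4}$$

*and hence $T_{E_*}q=q$. Moreover $r=e^{-W}q$ is bounded and decreasing.*

**Proof.** Substituting $x=4^{1/3}z$ in the ground state of (1.1) gives a positive square integrable solution of

$$\chi''=\mathcal V\chi,\qquad \mathcal V=\tfrac14W'^2-\tfrac32x.$$

By the Liouville–Green theorem [10, Chapter 6], a solution which decays at one end of the line has order $\mathcal V^{-1/4}\exp(-|\int^x\mathcal V^{1/2}|)$ at that end. Here $\mathcal V^{1/2}=\frac12W'-3/x+O(|x|^{-3})$. Thus $s=e^{-W/2}\chi$ has order $x^2e^{-W}$ at $+\infty$ and order $|x|^{-4}$ at $-\infty$. It satisfies

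$$s''+W's'+2xs=0.$$

Let $r(x)=\int_x^\infty s$. This function is positive, decreasing and bounded, and it is $O(e^{-W})$ at $+\infty$. So $q=e^Wr$ is positive and bounded, with $q(-\infty)=0$. The function $P=e^{-W}q'=W'r-s$ tends to 0 at $+\infty$, and

$$P''=r-2xs-W's'-s''=r.$$

Hence $P(y)=\int_y^\infty(x-y)r(x)\,dx$, since the difference of the two sides is affine and tends to 0. This is (3.4), and it shows that $q'>0$. □

**Theorem 3.1.** *$\sigma_2=\theta$. Consequently, for every norm on the plane,*

$$\lim_{n\to\infty}n^{-1/3}\log R_n=\frac{\theta\operatorname{as}(K)}{2|K|^{1/3}}.$$

*For the Euclidean norm the limit is $\theta\pi^{2/3}$.*

**Proof.** By Lemma 3.1, the left side of (3.1) is finite for $E>\sigma$ and infinite for $E<\sigma$. We show that the series converges for $E>E_*$ and diverges for $E=E_*$. This gives $\sigma=E_*$, as required.

Let $E=E_*+\delta$ with $\delta>0$, and let $q,r$ be as in Lemma 3.3. Then

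$$(T_Eq)(\xi)=\int_{-\infty}^\xi\omega(y)q'(y)\,dy,\qquad \omega(y)=\frac{\int_0^\infty ze^{-\delta z}r(y+z)\,dz}{\int_0^\infty z\,r(y+z)\,dz}\le1.$$

The numerator of $\omega$ is bounded, while for $y<0$ the denominator is at least $r(0)y^2/2$. So $\omega\le\frac12$ on some half-line $(-\infty,y_*]$. Since $q$ is bounded,

$$(T_Eq)(\xi)\le q(\xi)-\tfrac12q(\min(\xi,y_*))\le(1-c)\,q(\xi)$$

for some $c=c(\delta)>0$. As $g_0\le q/q(0)$, the series converges geometrically.

Now let $E=E_*$ and $g_j=T_E^jg_0$. Since $W$ is odd, $\tau(y,x)=\tau(-x,-y)$. For any $g\ge0$, equation (3.4) therefore gives

$$\int q'(-\xi)(T_Eg)(\xi)\,d\xi=\iint q(-y)\,\tau(y,x)\,g(x)\,dy\,dx=\int q'(-x)g(x)\,dx.$$

Thus $\int q'(-x)g_j(x)\,dx=q(0)$ for all $j$.

The functions $g_j$ are nondecreasing, and they are uniformly bounded because $g_j\le q/q(0)$. Since $q'$ is integrable, we can choose $\xi_0$ so that the range $x>\xi_0$ contributes at most $q(0)/2$ to each of these integrals. It follows that $g_j(\xi_0)\ge c>0$ for all $j$. Hence

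$$g_{j+1}(0)\ge c\,(T_E1_{(\xi_0,\infty)})(0)>0$$

for all $j$, and the series diverges.

The remaining statements follow from Theorem 2.1, since the unit disc has area $\pi$ and affine perimeter $2\pi$. □

## 4. Analysis of problem 3

A polytope has $\operatorname{as}(K)=0$, so Theorem 2.1 gives only $\log R_n=o(n^\beta)$. In this case every set of diameter at most 2 lies in a member of a finite-dimensional family of polytopes, and we can integrate over the family.

**Notation.** Let $K=\{x:|\ell_i(x)|\le1,\ i=1,\dots,k\}$ have exactly $2k$ facets, where the $\ell_i$ are linear forms. For $t\in R^k$ put

$$K(t)=\{x:|\ell_i(x)-t_i|\le1,\ i=1,\dots,k\}.$$

Let $\ell=(\ell_1,\dots,\ell_k)$ and $\Lambda=\ell(R^m)$, a subspace of dimension $m$. Then $K(t+\ell(x))=K(t)+x$ and $K(-t)=-K(t)$. Let $t^\perp$ be the component of $t$ orthogonal to $\Lambda$.

We use the following theorem of Figalli, Maggi and Pratelli [5]. If $P,P'\subseteq R^m$ are convex bodies of equal volume, then

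$$\bigl|\tfrac12(P+P')\bigr|\ge|P|\Bigl(1+c\min_x\frac{|P\,\triangle\,(P'+x)|^2}{|P|^2}\Bigr), \tag{4.1}$$

where $c>0$ depends only on $m$.

**Lemma 4.1.** *For all $t$ we have $|K(t)|\le\exp(-c|t^\perp|^2)$. For all sufficiently small $t$ we have $|K(t)|\ge\exp(-C|t^\perp|^2)$.*

**Proof.** We may assume that $t=t^\perp$. Fix a small ball about a relative interior point of each facet of $K$, meeting no other facet. Comparing two polytopes inside these balls shows that

$$|K(t)\,\triangle\,K(t')|\ge c|t-t'|\qquad\text{for small }t,t'.$$

For $t'=-t+\ell(x)$ we have $|t-t'|\ge2|t|$. If $x$ is bounded away from 0 and $t$ is small, the symmetric difference has volume bounded away from 0. So for small $t$ and all $x$,

$$|K(t)\,\triangle\,(K(-t)+x)|\ge c|t|.$$

Since $\frac12(K(t)+K(-t))\subseteq K$, inequality (4.1) gives the upper bound for small $t$. For $0\le s\le1$, the set $K(st)$ contains $\frac{1+s}2K(t)+\frac{1-s}2K(-t)$, so $|K(st)|\ge|K(t)|$ by the Brunn–Minkowski inequality. Also $K(t)$ is empty when $|t^\perp|>\sqrt k$. The upper bound therefore extends to all $t$, with a smaller $c$.

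Near $t=0$, the derivative of $|K(t)|$ with respect to $t_i$ is a constant times the difference between the areas of the two facets belonging to $\ell_i$. These areas are equal at $t=0$. Each changes by $O(|t|)$, because the inequalities defining the facet move by $O(|t|)$ and are strict at a fixed relative interior point. Hence $|K(t)|=1+O(|t|^2)$. □

**Theorem 4.1.** *If the unit ball is a polytope in $R^m$ with $2k$ facets, then for all $n$*

$$c\,n^{(m+k)/2}\le R_n\le C\,n^{(m+k)/2}.$$

**Proof.** We may assume that $n$ is large. By Lemma 4.1, the integral of $|K(t)|^n$ over any fixed bounded neighbourhood of 0 has order $n^{-(k-m)/2}$.

Given a tuple of diameter at most 2, the set of $t$ for which $K(t)$ contains it is a box with sides

$$\delta_i=2-\bigl(\max_j\ell_i(x_j)-\min_j\ell_i(x_j)\bigr).$$

Shrink the tuples counted by $R_n$ by the factor $1-1/n$. The resulting set has volume at least $4^{-m}R_n$. The box of each of its members lies in $[-2,2]^k$ and has all sides at least $2/n$. By Fubini's theorem,

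$$4^{-m}R_n\,(2/n)^k\le\int_{[-2,2]^k}|K(t)|^n\,dt.$$

This is the upper bound.

For the lower bound take $|t|\le t_0$, with $t_0$ small enough that $K(t)\subseteq2K$ and all $2k$ facets have area bounded below. Fix a large constant $\gamma$. Each of the $2k$ layers of $K(t)$ in which some $\ell_i$ is within $\gamma/2n$ of an extreme value has volume at least $c\gamma/n$. So, if $\gamma$ is large enough, $n$ uniform points of $K(t)$ meet all these layers with probability at least $\frac12$. When they do, every $\delta_i$ is at most $\gamma/n$.

The tuples of diameter at most 2 with $x_1\in2K$ have total volume $2^mR_n$. Fubini's theorem now gives

$$\tfrac12\int_{|t|\le t_0}|K(t)|^n\,dt\le2^mR_n\,(\gamma/n)^k,$$

which is the lower bound. □
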